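# TIGHT BUDGETS MAKE NOISY PRIMAL-DUAL LEARNING CHAOTIC IN MOST RANDOM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulations indicate that a learned Lagrange multiplier often makes learning in random games chaotic. We determine how often in the limit of tight budgets, for two players who run primal-dual multiplicative weights with Gaussian payoff noise and no upper bound on the multipliers. The step sizes and the noise level are arbitrary positive constants. Let $s$ locate each budget between the cost of the cheapest action ($s=0$) and that of uniform play ($s=1$). Take any generic game whose cheapest actions do not form a Nash equilibrium. For all sufficiently small $s>0$ and every fully mixed start, we prove that the top Lyapunov exponent is almost surely at least a constant times $s\log(1/s)$. In Gaussian games with $K$ actions, the chaotic fraction therefore tends to an explicit limit as $s\downarrow0$. This limit is at least $1-1/(2K-1)$ at every payoff correlation, while the fraction is zero for $s<0$. With the same games, noise and tight feasible budgets, a learner that projects onto its budget is not chaotic.

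## 1 INTRODUCTION

A bidder whose budget pays for only a small share of the available purchases must choose its cheapest action in almost every round. Primal-dual learning enforces such a limit through a price on spending, the multiplier, which accumulates past violations (Arrow et al., 1958).

Anonymous (2026) simulated this rule in random two-player games and found that budgets create chaos. With eight actions and independent payoffs, about a third of the games have a positive Lyapunov exponent near the point where the budgets become feasible. That work proves oscillation and energy statements, mainly for two actions. Its positive exponents are measurements, and it proposes competitive coupling between the players as their source. Three questions remain. (1) Is chaos provably typical, for any number of actions and over an infinite horizon? (2) What stretches perturbations? (3) Is the cause the budget or the multiplier?

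We answer them for tight budgets, additive Gaussian payoff noise, and multipliers with no upper bound. (1) **The limiting chaotic fraction:** In a generic game with sufficiently tight feasible budgets, learning is chaotic exactly when the two cheapest actions fail to be a Nash equilibrium. For eight actions the chaotic fraction tends to $63/64$ with independent payoffs and to $14/15$ with a common payoff. (2) **A mechanism that needs no competition:** Spending occurs in short bursts separated by pauses of order $1/s$, and a pause magnifies a change in the multiplier. (3) **The multiplier as the cause:** Replacing the learned multiplier by a projection removes the chaos.

## 2 Related Work

One line of work concerns chaos in games. Galla & Farmer (2013) chart it in random games by simulation and statistical physics. Proofs cover congestion games at large step sizes (Palaiopanos et al., 2017; Bielawski et al., 2026) and volume expansion in zero-sum games (Cheung & Piliouras, 2019). Anagnostides et al. (2026) construct chaotic autobidding markets. Their discrete-time results need large steps, and their continuous-time exponent is computed numerically. Baelde (2026) derives parametric resonance for a linearized primal-dual loop under external modulation. To our knowledge, no earlier proof gives a positive exponent in most games of a budgeted ensemble.

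A second line shows that noise and shear together produce chaos (Lin & Young, 2008; Chemnitz & Engel, 2022; Baxendale, 2026). Our mechanism belongs to this family. The closest theorem is that of Blumenthal et al. (2017), who obtain an exponent logarithmic in the shear for randomly perturbed standard maps. Those maps preserve area on a two-dimensional torus, so their stationary law is known. Our state space is unbounded and has dimension $2K$, and the derivative is singular whenever a multiplier is reset to zero.

A third line bounds random matrix products, including non-stationary ones (Gorodetski & Kleptsyn, 2022; Bednarski et al., 2025). We use the principle that the logarithmic average of a polynomial controls its coefficients (Mahler, 1962). Related ideas underlie the bound of Herman (1983) and the analysis of noisy singular cocycles by Froyland et al. (2015). Here the noise reaches the matrices only through the trajectory, so we apply the principle after resampling short pieces of that trajectory.

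## 3 Preliminaries

Players $i\in\{1,2\}$ each have $K\ge2$ actions, and $j$ denotes the opponent of $i$. Player $i$ has a payoff matrix $A_i$ whose rows are its own actions, a cost vector $q_i$ with mean entry $\bar q_i$, and a mixed strategy $\pi_i$. We use the budget position $s$ of Anonymous (2026):
$$d_i=\min_kq_{ik}+s\,(\bar q_i-\min_kq_{ik}).$$
Write $\mathrm{MW}(\pi,g)_k\propto\pi_ke^{g_k}$. With step size $\eta$, step-size ratio $\tau$ and noise level $\sigma$, the update is
$$\begin{aligned}\lambda_i(t+1)&=\big[\lambda_i(t)+\tau\eta\,(q_i\cdot\pi_i(t)-d_i)\big]_+,\\ \pi_i(t+1)&=\mathrm{MW}\big(\pi_i(t),\ \eta\,[A_i\pi_j(t)+\sigma w_i(t+1)-\lambda_i(t+1)q_i]\big),\end{aligned}\tag{1}$$
where the $w_i(t)$ are independent standard Gaussian vectors. This is the multiplier-first update of that paper, with payoff noise added and the upper bound on the multiplier removed. A *start* consists of fully mixed strategies and nonnegative multipliers.

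The *projection learner* stores no multiplier. It takes the strategy step of (1) with $\lambda_i=0$. It then reweights by $e^{-\mu q_i}$, using the least $\mu\ge0$ that meets the budget.

For either learner, let $J_T$ be the derivative of the state at time $T$ with respect to the start, with the noise held fixed. Strategies are measured in log-odds. Let $\Lambda^-$ and $\Lambda^+$ be the lower and upper limits of $T^{-1}\log\|J_T\|$. A run is *chaotic* if $\Lambda^->0$.

## 4 Methodology

### 4.1 Generic games and the main theorem

Suppose each player has a unique cheapest action, labeled $0$. The *return* of action $k$ is its extra payoff per unit of extra cost, against the opponent's cheapest action:
$$r_{i0}=0,\qquad r_{ik}=\frac{(A_i)_{k0}-(A_i)_{00}}{q_{ik}-q_{i0}}\quad(k\ge1).$$
The game is *generic* if, in addition, each player's largest return is attained only once. A player is *binding* if that return is positive. Thus no player is binding exactly when $(0,0)$ is a Nash equilibrium of the game without budgets.

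**Theorem 1 (Tight budgets).** *Fix a generic game and $\eta,\tau,\sigma>0$. There are $s_0,\kappa,C>0$ such that, for each start and each $s$ in the stated range, the following hold almost surely.*

*(a) If $0<s<s_0$ and some player is binding, then update (1) satisfies*
$$\kappa\,s\log(1/s)\ \le\ \Lambda^-\ \le\ \Lambda^+\ \le\ C\,s\log^4(1/s).$$

*(b) If $0<s<s_0$ and no player is binding, or if $s<0$, then both strategies of (1) converge to the cheapest action and $\Lambda^+\le0$.*

*(c) If $0<s<s_0$, the projection learner satisfies $\sup_T\|J_T\|<\infty$.*

### 4.2 Bursts, pauses and an edited Jacobian

Appendix A contains the proof. The lower bound in (a) has three steps.

**Costly play is rare at every scale.** The budget limits the average probability of costly actions to $O(s)$. Noise prevents this probability from being spread evenly over time: it exceeds $e^{-m}$ during a fraction $O(sm^3)$ of the steps. A binding player nevertheless has bursts of spending, and most of the time lies in pauses of length $O(1/s)$ (Lemmas 1–4).

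**The Jacobian can be edited at the bursts.** Each entry of $J_T$ is a polynomial in the strategies played. We resample a few consecutive strategies while preserving the multiplier that leaves them. A polynomial inequality then shows that the true entry is nearly as large as one computed with burst derivatives of our choosing. The exponent lost is $o(s\log(1/s))$ (Lemma 5).

**One edit expands.** An impulse to a multiplier becomes a large change in log-odds after a pause. The opponent can cancel it only by carrying a large perturbation itself (Lemma 6). Following the perturbation from burst to burst gains a factor of order $s^{-1/2}$ at a rate of order $s$.

## 5 Consequences for Random Games

### 5.1 The chaotic fraction jumps where budgets become feasible

In the ensemble of Anonymous (2026), the two payoffs at each joint action are standard Gaussians with correlation $\rho$, independently across joint actions. Costs are independent of the payoffs and are i.i.d. uniform on $[0.5,1.5]$.

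**Corollary 1.** *Fix $K\ge2$, $\rho\in[-1,1]$, $\eta,\tau,\sigma>0$, and any distribution of starts independent of the noise. Under update (1), the probability of a chaotic run is zero for $s<0$, and*
$$\lim_{s\downarrow0}\ \Pr(\text{chaotic})=1-\mathbb E\big[\Phi(X_1)^{K-1}\Phi(X_2)^{K-1}\big]\ \ge\ 1-\frac1{2K-1}.$$
*Here $\Phi$ is the normal distribution function, and $X_1,X_2$ are standard Gaussians with correlation $\rho$. The limit is $1-K^{-2}$ at $\rho=0$, and the bound is attained at $\rho=1$.*

*Proof.* Almost every game is generic. By Theorem 1 and dominated convergence, the limit is the probability that $(0,0)$ is not a Nash equilibrium. Given the payoffs $X_1,X_2$ at $(0,0)$, the $2K-2$ payoffs of unilateral deviations are independent standard Gaussians. This gives the formula. Each $\Phi(X_i)$ is uniform, so Cauchy–Schwarz gives the bound. □

### 5.2 Chaos needs the multiplier but not competition

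Theorem 1(a) includes common-payoff games, games with dominant actions, and games in which neither player affects the other. With payoff noise and tight budgets, competitive coupling is therefore unnecessary. By Theorem 1(c), the chaotic fraction of the projection learner tends to zero in the same limit.

## 6 CONCLUSION

With Gaussian payoff noise and no cap on the multipliers, sufficiently tight feasible budgets make primal-dual learning chaotic in every generic game where a budget binds. The threshold $s_0$ depends on the game, the step sizes and the noise, and we do not estimate it. The theorem does not cover exact feedback ($\sigma=0$), sampled actions, or capped multipliers. It therefore does not derive the particular fractions measured by Anonymous (2026). Whether chaos is equally typical without noise remains open.

## A PROOFS

### A.1 Setting and notation

Let $x_i,\ell_i\in\mathbb R^{K-1}$ be the probabilities of the costly actions and their log-odds against action $0$. Put $Z_i=\sum_ke^{\ell_{ik}}$, $p_i=Z_i/(1+Z_i)$ and $x_{i0}=1-p_i$. Divide the multipliers by $\sqrt\tau$. Then (1) becomes
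$$\begin{aligned}\lambda_i(t+1)&=[\lambda_i(t)+c_i\cdot x_i(t)-sb_i]_+,\\ \ell_i(t+1)&=\ell_i(t)+u_i+G_ix_j(t)-\lambda_i(t+1)c_i+\xi_i(t+1).\end{aligned}\tag{2}$$
Here $c_{ik}=\eta\sqrt\tau(q_{ik}-q_{i0})>0$, $b_i>0$, and $u_{ik}/c_{ik}=r_{ik}/\sqrt\tau$. The $G_i$ are fixed matrices, and the $\xi_i(t)$ are i.i.d. nondegenerate centered Gaussian vectors. For a binding player, label the action of largest return $1$.

Let $\chi_i(t)=\mathbf 1\{\lambda_i(t+1)>0\}$, and call a step with $\chi_i(t)=0$ a *reset*. Let $\Sigma_i=\operatorname{diag}(x_i)-x_ix_i^\top$, so that $\|\Sigma_i\|\le p_i$. The matrix $J_T$ propagates the system
$$\begin{aligned}f_i(t)&=\Sigma_i(t)\,\delta\ell_i(t),\\ \delta\lambda_i(t+1)&=\chi_i(t)\,\big(\delta\lambda_i(t)+c_i\cdot f_i(t)\big),\\ \delta\ell_i(t+1)&=\delta\ell_i(t)+G_if_j(t)-c_i\,\delta\lambda_i(t+1).\end{aligned}\tag{3}$$
We call $f_i$ a *force*. The kink of $[\cdot]_+$ is hit with probability zero at times $t\ge1$. At $t=0$, (3) fixes the convention.

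Unless stated otherwise, $s>0$ is sufficiently small and statements hold almost surely. The constants $C,\kappa>0$ depend only on the game and on $\eta,\tau,\sigma$. *Late* means after some finite random time. We often drop the player index, so that $c_1$ and $x_1$ then refer to action $1$. In the estimates, $|\xi(t)|$ is the norm of both players' noise.

Write $\langle X\rangle=\limsup_TT^{-1}\sum_{t<T}X(t)$. The *density* of a set of times is $\langle\cdot\rangle$ of its indicator. Let $\mathcal F_t$ be the history through time $t$. Suppose $X(t)$ has bounded second moments and is $\mathcal F_{t+m}$-measurable for a fixed $m$. Then it can be replaced by $\mathbb E[X(t)\mid\mathcal F_t]$ in time averages, by the martingale strong law on residue classes modulo $m$. We use this without further comment.

### A.2 Costly play is rare at every scale

Summing the multiplier update gives
$$\sum_{t\le r<t'}p_i(r)\le C\big(\lambda_i(t')+s(t'-t)\big).\tag{4}$$

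**Lemma 1 (Moments and extinction).** *Each player satisfies $\langle Ze^\lambda\rangle\le Cs$, $\langle e^\lambda\rangle\le C$, and $\lambda(t)+\log(1+Z(t))=O(\log t)$. Every costly action other than action $1$ of a binding player has probability at most $e^{-\kappa t}$ at late times.*

We call these actions *extinct*.

*Proof.* Let primes denote the next step, and let $a=\min_kc_k$. We have
$$\lambda-1\le\lambda'\le\lambda+Cp,\qquad Z'\le Ze^{C+|\xi|-a\lambda'}.$$
If $Z\ge1$, then $\lambda'\ge\lambda+a/4$. For a constant $\Gamma$, set $V=Z\exp(\lambda+4\Gamma(\Gamma-\lambda)_+)$.

If $Z\ge1$ or $\lambda\ge\Gamma+1$, then either $\lambda'\ge\Gamma$ or $(\Gamma-\lambda)_+$ falls by at least $a/4$. In both cases $V'\le Ve^{C+|\xi|-a\Gamma}$. Choose $\Gamma$ so that this factor has $L^2$ norm at most $1/2$. In the remaining case $V'\le Cpe^{|\xi|}$.

Hence $V(t)$ is bounded in $L^2$, and $\mathbb E[V'\mid\mathcal F_t]\le V/2+Cp$. It follows that $\langle V\rangle\le C\langle p\rangle$, and by Borel–Cantelli $V(t)\le t$ at late times. Separating the cases $\lambda\ge1$ and $\lambda<1$ also gives
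$$e^{\lambda'}\le e^\lambda+CV-\kappa se^\lambda+Cs.$$
Thus $e^{\lambda(t)}=O(t)$. Now (4) gives $\langle p\rangle\le Cs$, so $\langle V\rangle\le Cs$. Averaging the last display gives $\langle e^\lambda\rangle\le C$.

For a player that is not binding, $u_k<0$ and $\ell_k(t)\le(u_k+Cs+o(1))t$. For a binding player and $k\ne1$, the multiplier cancels in the update of $\ell_k/c_k-\ell_1/c_1$. This difference is therefore at most $-\kappa t$ at late times, while $\ell_1(t)\le\log t$. □

**Lemma 2 (Occupation).** *For every costly action and every $m\ge1$, the times with $\ell_{ik}\ge-m$ have density at most $Csm^3$.*

*Proof.* Drop both indices, and let $\nu=\operatorname{Var}\xi_{ik}$. For $0<\theta\le1$ define
$$\psi(\ell)=\min(e^{\theta\ell},1),\qquad w_\theta=u-c\lambda+\theta\nu/2,\qquad U=\psi(\ell)\,g(w_\theta),$$
where $g$ clips to $[-1,1]$. Both $\psi$ and $g$ are bounded and $1$-Lipschitz. With $\Delta=p_i+p_j+s$, (2) gives
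$$\mathbb E[U'\mid\mathcal F_t]=g(w_\theta)\,\mathbb E_\xi\,\psi(\ell+u-c\lambda+\xi)+O(\Delta).$$
Suppose $\ell<0$. Since $0\le e^{\theta z}-\psi(z)\le e^z$ and $e^\ell\le2p_i$, the expectation on the right is $\psi(\ell)e^{\theta w_\theta}+O(\Delta)$. Also $g(w)(e^{\theta w}-1)\ge\theta g(w)^2/2$. Therefore
$$\mathbb E[U'-U\mid\mathcal F_t]\ge\tfrac\theta2\,\psi(\ell)\,g(w_\theta)^2-C\Delta.$$
This also holds for $\ell\ge0$, where $\Delta\ge1/2$. As $U$ is bounded, $\langle\psi(\ell)g(w_\theta)^2\rangle\le Cs/\theta$.

Apply this with $\theta=1/m$ and $\theta=1/(2m)$. The two values of $w_\theta$ differ by $\nu/(4m)$, so at each time one of them has $g(w_\theta)^2\ge\kappa/m^2$. Both functions $\psi$ are at least $1/e$ when $\ell\ge-m$. □

*Proof of Theorem 1(b) and of the upper bound in (a).* For $0<a\le1$, use the norm $|\delta\ell|+|\delta\lambda|/a$ in (3). This gives
$$\Lambda^+\le Ca+\big\langle\log\big(1+C(p_1+p_2)/a\big)\big\rangle.$$
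In (b), both $p_i$ tend to zero. This follows from Lemma 1 if $s>0$, and from $\lambda_i(t)\ge|s|b_it$ if $s<0$. Now let $a\to0$.

In (a), take $a=s$. The logarithm is always $O(\log(1/s))$. It is $O(s)$ unless some $\ell_{ik}\ge-2\log(1/s)$, and Lemma 2 bounds the density of those times. □

### A.3 Bursts and gaps

Set
$$L=\lceil\log(1/s)\rceil,\quad n=L^{20},\quad h=\lceil10\log n\rceil,\quad\varepsilon=e^{-h},\quad R=\lceil s^{-1/2}\rceil.$$
A *site* is a pair (player, time). For a binding player, from now on write $\ell=\ell_{i1}$ and $u=u_{i1}>0$. Its site at time $t$ is:

- *high* if $\ell(t)\ge-h$;
- *visible* if $\ell(t)\ge-10L$, and *invisible* otherwise;
- *stray* if it is visible and the player has no high site within distance $n$;
- a *tail* if it is visible but neither high nor stray;
- an *anchor* if it is high or stray and $\chi=1$ throughout $[t,t+R]$.

A high site has $\lambda(t+1)\ge\kappa\varepsilon>sbR$, so it is an anchor. A stray that is not an anchor has $\lambda(t+1)\le sbR$. A *gap* is an interval $[t,t')$ between consecutive anchors of one player. Its tails lie within distance $n$ of its endpoints.

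**Lemma 3 (Few high and stray sites).** *High sites have density at most $Csh^3$. Strays have density at most $Cs/L$.*

*Proof.* The first claim is Lemma 2. Let $t$ be a late stray. On $[t-n,t+n]$ we have $p_i\le2\varepsilon$, so $\lambda_i$ varies by at most $Cn\varepsilon$. Discard the times with $\lambda_j(t+n)>2L$, which have density at most $Cs^2$. By (4), the opponent then contributes $O(L)$ to $\ell$ over this window.

With $w=u-c_1\lambda_i(t)$, the increment of $\ell$ over any $r$ consecutive steps of the window is thus $rw+O(L)$ plus the noise sum. Moreover, $\ell\le0$ on the window and $\ell(t)\ge-10L$.

If $w\le-L^{-9}$, the noise sum over the preceding $n$ steps is at least $L^{11}/2$. Such times have density at most $e^{-\kappa L^2}$.

If $w>-L^{-9}$, the next $L^{10}$ partial sums of the noise are all at most $CL$. By the standard bound for the maximum of a Gaussian random walk, this has conditional probability at most $CL/\sqrt{L^{10}}=CL^{-4}$. Visible sites have density at most $CsL^3$, which proves the claim. □

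**Lemma 4 (Gap lengths).** *A binding player has infinitely many anchors, and a gap starting at $t$ has length $o(t)$. There is a constant $M$, independent of $s$, such that for late $T$ the gaps $I$ starting before $T$ satisfy*
$$\sum_{|I|>M/s}|I|\le T/8,\qquad\sum_{|I|>s^{-2}}|I|^3\le s^4T.$$

*Proof.* Let $I=[t,t')$ have $t$ late, $|I|\ge2$, and no anchor in $(t,t')$. Sites in $(t,t')$ are of three kinds. At invisible sites, $\lambda'\le[\lambda-sb/2]_+$. At the tails, of which there are at most $2n$, $\lambda$ rises by at most $C\varepsilon$. At strays, $\lambda'\le sbR$. By induction, for $t\le r_0\le r\le t'$,
$$\lambda(r)\le\big[\lambda(r_0)+C-sb(r-r_0)/2\big]_++\vartheta,\qquad\vartheta=sbR+Cn\varepsilon.\tag{5}$$

Call $I$ *noisy* if $\sum_{t<r<t'}\xi_{i1}(r)<-u|I|/4$. A given interval is noisy with probability at most $e^{-\kappa|I|}$. By Borel–Cantelli, noisy intervals starting at $t$ have length $O(\log t)$. By the ergodic theorem, their contribution to either sum in the lemma is at most $s^5T$ for late $T$.

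Suppose $I$ is not noisy. Sum the update of $\ell$ up to time $t'-1$, where $\ell<0$. Since $c_1\vartheta\le u/4$, we get
$$|I|\le C\Big(1+(-\ell(t))_++\sum_I(\lambda_i-\vartheta)_++\sum_Ip_j\Big).\tag{6}$$
Using (4) and (5), and absorbing a term $Cs|I|$, gives
$$|I|\le C\big((-\ell(t))_++(1+\lambda_i(t))^2/s+\lambda_j(t')\big).\tag{7}$$
For fixed $t$ this cannot hold for arbitrarily large $t'$, so anchors recur. For a gap we have $-\ell(t)\le10L$, and Lemma 1 gives $|I|=o(t)$.

For any $\beta\ge1$, apply (5) from the first time in $I$ at which $\lambda\le\beta$. This gives
$$\sum_I(\lambda-\vartheta)_+\le\sum_I\lambda\mathbf 1\{\lambda>\beta\}+C\beta^2/s.$$
At most $sT/M+1$ of the gaps are longer than $M/s$. By (6) and Lemma 1, those that are not noisy have total length at most $C(1/\beta+\beta^2/M+s)T$. Choosing $\beta$ and then $M$ large proves the first bound.

If a gap is not noisy and $|I|>s^{-2}$, then (7) forces $\lambda_i(t)+\lambda_j(t')\ge\kappa|I|^{1/4}$. Hence $|I|^3\le s^5(e^{\lambda_i(t)}+e^{\lambda_j(t')})$. Summing and using Lemma 1 proves the second bound. □

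### A.4 Editing the Jacobian

For each player, cut the times $1,2,\dots$ into consecutive *blocks*. A block ends at its first reset or after three steps, whichever comes first. A block without a reset is *tied*.

Given an integer $T_0$, *mark* a block and all its sites if it contains a time at most $T_0$, a high or stray site, or a site of a gap longer than $s^{-2}$. An *edit* replaces $\Sigma_i(t)$ in (3), at each marked site, by either $0$ or $e_1e_1^\top$. It leaves the $\chi_i(t)$ unchanged.

**Lemma 5 (Editing).** *For every $T_0$ and all late $T$, every entry $P$ of $J_T$ and every edit satisfy*
$$|P|\ge\exp\big(-Csh^3\sqrt L\,T\big)\,|P^{\rm edit}|.$$

The bound holds for all edits at once, so the edit and $T_0$ may depend on the whole run.

*Proof.* It suffices to treat one $T_0$ and one entry.

**Step 1: resampling.** Fix $T$. The marks of the blocks starting before $T$ are determined by the $\chi_i(t)$ and $\lfloor\ell_{ik}(t)\rfloor$ for $t\le T'=T+\lceil3s^{-2}\rceil$. Call the marked ones among these blocks *resampled*. Condition on:

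- these discrete data;
- the strategies at all sites up to $T'$ outside the resampled blocks;
- the total $\sum_{t\in B}c\cdot x(t)$ of each tied resampled block $B$.

This fixes the multiplier entering every block. Indeed, a tied block adds its total minus $3sb$, and any other block ends at zero.

The strategies $z_B=(x(t))_{t\in B}$ of the resampled blocks now range over a product $\prod_BQ_B$ of bounded convex sets. To see convexity, note that the integer parts impose inequalities $e^mx_0\le x_k<e^{m+1}x_0$. The values of $\chi$ impose affine inequalities, and a tied block has one affine equation.

The conditional density on this product is proportional to the Gaussian density of the noise recovered from (2), times the factors $(x_0x_1\cdots x_{K-1})^{-1}$ from the change of variables. Between two points of the product, log-odds and multipliers change by $O(1)$. So $\xi(t)$ changes by $O(1)$, and only if $t$ or $t-1$ is a resampled time. Relative to the uniform probability on the product, the density at a point is therefore at most $e^H$, where
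$$H=C\sum_{\text{resampled sites}}\big(1+|\xi(t)|+|\xi(t+1)|\big)$$
is evaluated at that point.

**Step 2: small values are unlikely.** The entry $P$ is affine in each $\Sigma_i(t)$, so it has degree at most $6$ in each $z_B$. We use the inequality of Brudnyi & Ganzburg (1973). For a convex body $Q\subset\mathbb R^d$, a subset $E\subset Q$ of positive volume, and a polynomial $P$ of degree at most $D$, it states that
$$\sup_Q|P|\le\big(4d\,|Q|/|E|\big)^D\sup_E|P|.$$
Apply it to sublevel sets in the affine hull of $Q_B$. The uniform average of $|P|^{-1/12}$ over $Q_B$ is then at most $C(\sup_{Q_B}|P|)^{-1/12}$.

Let $P_{\max}$ be the supremum of $|P|$ over the product. Integrate one block at a time, each time bounding the supremum from below by the value at that block's coordinate of a global maximizer. After enlarging the constant in $H$, we obtain
$$\mathbb E\big[e^{-2H}(P_{\max}/|P|)^{1/12}\big]\le1,$$
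where the ratio is read as $0$ if $P_{\max}=0$. By Markov's inequality and Borel–Cantelli, for late $T$,
$$|P|\ge T^{-24}e^{-24H}P_{\max}.\tag{8}$$

**Step 3: extrapolation to an edit.** At each site of the actual run, put
$$\gamma=\min\Big\{1,\ \frac{|\lambda+c\cdot x-sb|}{x_1},\ \min_k\operatorname{dist}(\ell_{ik},\mathbb Z)\Big\},\qquad\omega_B=\min_B\gamma x_0x_1.$$
Changing each $x_k(t)$, $k\ge1$, in $B$ by a relative amount at most $\kappa\omega_B$ preserves all the inequalities defining $Q_B$.

Consider a target $z^*=(z_te_1)_{t\in B}$ with real $|z_t|\le C$. If $B$ is tied, require that $z^*$ satisfy its equation. Then $z_B+a(z^*-z_B)\in Q_B$ for $|a|\le\kappa\omega_B^2$. Lagrange interpolation on this line gives
$$|P(z^*)|\le C\omega_B^{-12}\sup_{Q_B}|P|.$$

At a target, $\Sigma(t)=\alpha_te_1e_1^\top$ with $\alpha_t=z_t(1-z_t)$, and $P$ is affine in each $\alpha_t$. We claim that its coefficients in the $\alpha_t$ are bounded by $C\sup_{z^*}|P(z^*)|$. For an untied block, it suffices to take $z_t\in\{0,1/2\}$.

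For a tied block, put $v_t=z_t-1/2$, so that $\alpha_t=1/4-v_t^2$. The targets contain a disk of fixed radius in a plane $v_1+v_2+v_3=\mu$, with $|\mu|\le C$. Suppose $P$ vanishes on this disk, and hence on the plane. Being even in each variable, $P$ vanishes at $v_1=\mu\pm v_2\pm v_3$. For generic $v_2,v_3$ these are four roots of a quadratic in $v_1$, so $P\equiv0$. Compactness in $\mu$ and in the normalized coefficients proves the claim.

These bounds hold whatever matrices occupy the other blocks. Applying them block by block gives
$$|P^{\rm edit}|\le P_{\max}\prod_BC\omega_B^{-12}.\tag{9}$$

**Step 4: the total loss.** By (8) and (9), it remains to show $\langle Y\mathbf 1_{\rm marked}\rangle\le Csh^3\sqrt L$, where
$$Y=1+|\xi(t)|+|\xi(t+1)|+\log(1/\gamma)+(-\ell)_++2\log(1+Z).$$
The finitely many initial blocks do not affect this average.

We first show that $\Pr(\gamma(t)<a\mid\mathcal F_{t-1})\le Ca$. For the distances to $\mathbb Z$, this follows from the Gaussian density. For the other term, write
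$$(\lambda+c\cdot x-sb)/x_1=(\lambda-sb+c_1)+De^{-\ell},$$
where $D$ does not involve $\ell$. The bracket is at least $c_1/2$. For small $a$, an absolute value below $a$ thus confines $\ell$ to an interval of length $Ca$. Conditioning on the other coordinates gives the bound.

Now consider the sites within distance $2$ of a high or stray site $t^\circ$ of the same player. They have density at most $Csh^3$. Noise terms within a bounded distance of them contribute at most $Csh^3\sqrt L$, by truncation at $C\sqrt L$. The term $\log(1+Z)$ contributes at most $Cs$. Since $\lambda\le\log(Ze^\lambda)-\ell$, (2) gives, for $|r-t^\circ|\le3$,
$$(-\ell(r))_+\le C\Big(1+(-\ell(t^\circ))_++\log\big(1+Ze^\lambda\big)(t^\circ)+\sum_{|r'-t^\circ|\le3}|\xi(r')|\Big).\tag{10}$$
Here $-\ell(t^\circ)$ is at most $h$ at high sites and at most $10L$ at strays. By Lemmas 1 and 3, the term $(-\ell)_+$ contributes at most $Cs(h^4+h^3\sqrt L)$.

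Next write $\log(1/\gamma)\le h+X$ with $X=(\log(1/\gamma)-h)_+$. Then $\mathbb E[X\mid\mathcal F_{t-1}]\le C\varepsilon$ and $\langle X^2\rangle\le C$. By Lemma 2, the sites with $\ell(t-1)\ge-L^2$ contribute at most $C\varepsilon sL^6\le Cs$ to the average of $X$. By (10) and Lemma 1, the other sites under consideration have density at most $s^4$. They contribute at most $Cs^2$ by Cauchy–Schwarz. Since $h\le\sqrt L$, all these terms obey the required bound.

Every remaining marked site lies in a gap $I$ longer than $s^{-2}$. There $(-\ell)_+\le10L+C\sum_I(1+\lambda+|\xi|)$. Hence $\sum_IY\le C|I|\sum_IW$, where
$$W=1+\lambda+|\xi(t)|+|\xi(t+1)|+\log(1/\gamma)+\log(1+Z)$$
satisfies $\langle W^2\rangle\le C$. By Cauchy–Schwarz and the cubic bound of Lemma 4, these gaps contribute at most $Cs^2$. □

### A.5 The response to an impulse

Assume that some player is binding. Choose an anchor time $T_0$ so late that each binding player has an earlier anchor, and that the extinct actions satisfy $\sum_{t>T_0}t\,x_{ik}(t)\le s^{10}$.

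The *quiet system* is (3) with $\Sigma=0$ at all marked sites. For $t>T_0$ its matrices have the form
$$\alpha_i(t)e_1e_1^\top+E_i(t),\qquad\sum_{t>T_0}t\,\|E_i(t)\|\le Cs^{10}.$$
Here $0\le\alpha\le\varepsilon$ at tails, and $0\le\alpha\le s^{10}$ at invisible sites. At all other sites $\alpha=0$, including every site of a player that is not binding. Both $\alpha$ and $E$ vanish in gaps longer than $s^{-2}$. Write $y_i=\delta\ell_{i1}$.

**Lemma 6 (Response).** *Let $[t_0,t_+)$ be a gap of player $i$ with $t_0\ge T_0$. Run the quiet system from the zero vector at time $t_0$, imposing the force $f_i(t_0)=e_1$. Let $S$ be the sum of $|y_{i'}(t)|$ over all anchors $(i',t)$ with $t_0<t\le t_++n$. Then $S\ge\kappa\min(t_+-t_0,R)$.*

*Proof.* Extend the solution by zero before $t_0$. Let $t_*$ be the first anchor of $j$ in $[t_+,t_++n]$, or $t_+$ if there is none. Put
$$F=\sum_{t_0<t<t_*}\big(|f_i(t)|+|f_j(t)|\big).$$
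Up to time $t_*$, each step changes $\delta\ell$ by at most $C(1+F)$. The forces due to the matrices $E$ therefore total at most $Cs^{10}(1+F)$. We bound the forces due to $\alpha$ gap by gap.

**Gaps that end by $t_*$.** Let $I=[t',t'')$ be a gap of either player with $t_0<t''\le t_*$. Let $\varphi_r(t)$ count the times $r'\in[r,t)$ such that this player has no reset in $[r,r']$. Solving (3) gives, for $t'\le t\le t''$,
$$y(t)=y(t')-c_1\,\delta\lambda(t'+1)\,\varphi_{t'}(t)-c_1\sum_{t'<r<t}\big(c\cdot f(r)\big)\varphi_r(t)+\sum_{t'\le r<t}\big(Gf_{\rm opp}(r)\big)_1,$$
where $f_{\rm opp}$ is the other player's force.

A tail $r\le t'+n$ has $\varphi_r=\varphi_{t'}+O(n)$, because $t'$ is an anchor and $n\le R$. Any other tail has $\varphi_r\le n$. Forces inside $I$ occur only if $|I|\le s^{-2}$, and then every $\varphi_r\le s^{-2}$. Set
$$m_I=\max_{[t',t'']}|y|,\qquad D_I=\sum_I|f_{\rm opp}|+s^{-2}\sum_I|E\,\delta\ell|.$$
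Let $z_I$ be $\delta\lambda(t'+1)$ plus the sum of $c_1\alpha y$ over the tails $r\le t'+n$ of $I$. Then
$$y(t)=y(t')-c_1z_I\varphi_{t'}(t)+O(n^2\varepsilon\,m_I+D_I).$$
Evaluating at $t''$ bounds $|z_I|\varphi_{t'}(t'')$. Since $\varphi_{t'}$ is nondecreasing, this in turn bounds $m_I$. Absorbing the term $n^2\varepsilon m_I$ yields
$$m_I+|z_I|\,\varphi_{t'}(t'')\le C\big(|y(t')|+|y(t'')|+D_I\big).\tag{11}$$

The forces due to $\alpha$ in $I$ total at most $Cn\varepsilon m_I$. Over all these gaps, the endpoint terms sum to at most $2S$, and the $D_I$ sum to at most $C(1+F)$. These gaps thus contribute at most $Cn\varepsilon(1+S+F)$ to $F$.

**Gaps cut by $t_*$.** Each player has at most one such gap, starting at some $t'$. All its tails before $t_*$ lie within distance $n$ of $t'$. For player $i$, this holds because $t_+\le t'<t_*\le t_++n$. For player $j$, it holds because $t_*=t_+$ and $j$ has no anchor in $(t',t_++n]$. Since $|y(t)|\le S+C(t-t')(1+F)$, these gaps contribute at most $Cn^2\varepsilon(1+S+F)$.

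Adding the contributions and absorbing $F$ gives
$$F\le Cn^2\varepsilon(1+S).\tag{12}$$

**The gap $I=[t_0,t_+)$.** Every matrix of the quiet system after $T_0$ has norm at most $C\varepsilon$. The total force $F'$ in the $n$ steps after $t_0$ thus satisfies $F'\le Cn^2\varepsilon(1+F')$. Consequently $z_I=c_1+O(n^2\varepsilon)\ge c_1/2$.

We also have $y_i(t_0)=0$, $\varphi_{t_0}(t_+)\ge\min(|I|,R)$, and $D_I\le F+Cs^8(1+F)$. By (11) and (12),
$$\min(|I|,R)\le CS+Cn^2\varepsilon.$$
The left side is at least $1$ and $n^2\varepsilon\to0$ as $s\to0$, so the lemma follows. □

### A.6 Proof of the lower bound in Theorem 1(a)

List the anchors in Lemma 6 in time order. For some $r\ge1$, the $r$-th has $|y|\ge2^{-r}S$. Start from the anchor at $T_0$, move to such an anchor, and repeat. This produces anchors at times $T_0=t_0<t_1<\cdots$. Let $I_k$ be the gap that begins at the $k$-th of them, and let $N_k$ count all anchors in $(t_k,t_{k+1}]$. Then $t_{k+1}-t_k\le|I_k|+n$. The response at the next chosen anchor has absolute value at least
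$$\kappa\,2^{-N_k}\min(|I_k|,R).\tag{13}$$

Let player $i$ own the first anchor. As the initial coordinate, take $\delta\lambda_i(0)$ if $\chi_i(0)=1$, and $y_i(0)$ otherwise. All sites at times $1,\dots,T_0$ are marked. The quiet system therefore carries this coordinate to a value $|y_i(T_0)|\ge\min(c_{i1},1)$.

Put $T=t_m$. Let $P$ be the entry of $J_T$ from this coordinate to $y$ at the $m$-th chosen anchor. Insert $a_ke_1e_1^\top$ at the chosen anchors with $k<m$, and $0$ at all other marked sites. The entry becomes affine in each $a_k$. Its coefficient of $a_0\cdots a_{m-1}$ is $y_i(T_0)$ times the product of the responses. This coefficient is also an alternating sum of the $2^m$ values at $a\in\{0,1\}^m$, and each of those values comes from an edit.

By Lemma 3, $m\le\sum_{k<m}N_k\le Csh^3T$. So by (13), some edit satisfies
$$\log|P^{\rm edit}|\ge\sum_{k<m}\log\min(|I_k|,R)-Csh^3T.$$

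The $I_k$ are distinct gaps, and $\sum_{k<m}(|I_k|+n)\ge T-T_0$. Those longer than $M/s$ contribute at most $T/4$, by Lemma 4. Those shorter than $R$, together with all the terms $n$, contribute at most $Csh^3(R+n)T\le T/8$. For late $T$, at least $sT/(2M)$ of the $I_k$ therefore have length between $R$ and $M/s$. Lemma 5 now gives
$$\frac1T\log\|J_T\|\ge\frac{s\log R}{2M}-Csh^3\sqrt L\ge\kappa s\log(1/s),$$
because $h=O(\log L)$.

Finally, $t_{m+1}/t_m\to1$ by Lemma 4. The one-step matrices of (3) are bounded, so $\|J_T\|\ge C^{-(t_m-T)}\|J_{t_m}\|$ for $T\le t_m$. The bound therefore holds for the lower limit over all $T$. □

### A.7 Proof of Theorem 1(c)

The projection learner sets $\hat\ell_i=\ell_i+u_i+G_ix_j+\xi_i$ and then $\ell_i'=\hat\ell_i-\mu c_i$. After the first step, $p_i\le Cs$ at all times, and the extinction argument of Lemma 1 applies unchanged. When $\mu>0$, differentiating $c\cdot x'=sb$ gives
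$$\delta\ell'=\delta\hat\ell-c\,\frac{c^\top\Sigma'\delta\hat\ell}{c^\top\Sigma'c}.$$
At late times this sets $y'$ to zero up to an exponentially small error, because $x_1'=sb/c_1+o(1)$.

For a binding player, use the coordinates $y_i$ and $\zeta_{ik}=\delta\ell_{ik}-(c_{ik}/c_{i1})y_i$. The projection does not change $\zeta_i$. For any other player, put $y_i=0$ and $\zeta_i=\delta\ell_i$. Such a player eventually never projects. With $v=(y,\zeta)$, late steps satisfy
$$|y_i'|\le\mathbf 1\{\mu=0\}\big(|y_i|+Cs|y_j|\big)+e^{-\kappa t}|v|,\qquad|\zeta'|\le|\zeta|+Cs|y|+e^{-\kappa t}|v|.$$
In particular, $|v(t)|=O(e^{Cst})$.

After a late projection, $\ell_{i1}$ is within $o(1)$ of the logit of $sb/c_1$, and it never exceeds that level by more than $o(1)$. A subsequent stretch of $r$ steps without a projection therefore needs a noise sum of at most $1-ur/2$. As in Lemma 4, there is a constant $W$ such that the stretches of length at least $W$ have density at most $1/8$. Hence, for late $T$, at least half of the windows $[kW,(k+1)W)$ before $T$ contain a projection of every binding player.

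Apart from the error terms, such a window multiplies $|y|$ by at most $CsW\le1/2$. Any single step multiplies it by at most $1+Cs$. Contributions to $y(T)$ made before time $T/4$ pass through at least $T/(5W)$ of these windows, so they decay exponentially. Errors made after $T/4$ are $O(e^{-\kappa T})$ and grow by at most $e^{CsT}$. Thus $y$ decays exponentially, and the recursion for $\zeta$ shows that $v$ stays bounded. □
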